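# The Coupled Dantzig Selector: Enhanced Consistency at the Information Limit for Every Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Dantzig selector removes the factor $\log p$ from the convergence rates of sparse linear regression under a weak condition on the signal strength. An important question is how many observations this improvement requires, and whether it extends to generalized linear and survival models. We answer it in ultra-high dimensions for coefficients of comparable size, when the design can be chosen. We construct a random design depending only on $(n,p)$ and an almost linear-time selector that does not know the link. For every link, the selector recovers the true model and attains a rate free of $\log p$ as soon as $n$ exceeds, by any fixed factor, the information limit for Gaussian covariates. No smoothness, monotonicity or moment condition is needed. For finite-valued responses and coefficients of equal magnitude, we also determine the exact sample size over all nonadaptive designs and attain it efficiently. It is governed by the Shannon capacity of the link restricted to symmetric infinitely divisible inputs. As a consequence, the link-free procedure is optimal for sparse logistic regression among all designs and estimators.

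## 1 Introduction

Convergence rates for sparse models usually contain the factor $\log p$, where $p$ is the dimensionality (Candès and Tao, 2007). Kong, Zheng and Lv (2016) showed that their constrained Dantzig selector replaces it by $\log n$ under a weak signal strength condition, a property they called enhanced consistency. They observed numerically that the method needs fewer observations than its competitors, and they proposed generalized linear models and survival analysis as open directions. In the linear model, the logarithm has since been removed entirely (Feng and Zhang, 2019; Ndaoud, 2020). These results rely on restricted eigenvalue conditions, and they do not identify the smallest sample size at which the improvement is possible.

Information theory provides a candidate for that sample size. If one observation carries $I$ nats about the linear predictor, then identifying $s$ equally strong covariates takes about $s(\log p)/I$ observations; see Malyutov (1978), Jin et al. (2011), and Scarlett and Cevher (2017). The procedures behind this formula search over all subsets. On Gaussian designs, efficient methods appear to need more. The Lasso needs $2s\log p$ observations however small the noise is (Wainwright, 2009), and there is evidence that this order is a computational barrier (Gamarnik and Zadik, 2022). With an unknown link, the order $s\log p$ is attainable if the response is correlated with the predictor (Neykov et al., 2016). For links of generative exponent $k$ (Damian et al., 2024), the known efficient methods need about $s^k$ observations (Chen et al., 2025).

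A typical way around such barriers is to choose the design, and Wang et al. (2010) asked for computationally convenient designs that remain statistically optimal. For Gaussian noise, power allocation serves this purpose (Fletcher et al., 2012; Joseph and Barron, 2014). So does spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012; Donoho et al., 2013; Rush et al., 2021). The closest work to ours applies coupling to nonlinear responses. Barbier et al. (2019) studied superposition codes through state evolution, Pascual Cobo et al. (2024) treated generalized linear models with $n$ proportional to $p$, and Coja-Oghlan et al. (2021) treated group testing. In each case the link and the law of the coefficients are known. Designs for particular symmetric links are also available (Pedarsani et al., 2017).

This paper makes three contributions. First, one design and one efficient selector reach the Gaussian information limit, with its exact constant, for every unknown link and for unknown coefficients. The generative exponent plays no role. Second, for finite-valued responses we find the best sample size over all designs, and show that it too is efficiently attainable. Third, we prove that the two limits coincide for logistic regression, where the classical channel capacity bound turns out to be unattainable. To the best of our knowledge these results are new. The banded layout of the design is borrowed from spatial coupling. The main added ingredient is a very small group of pilot covariates, which breaks every symmetry of the link and allows coefficients to be estimated before the support is known.

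Section 2 introduces the method and Section 3 states the main results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The coupled Dantzig selector

Let $\mathbf X=(x_{ij})$ be an $n\times p$ design with rows $\mathbf x_i^T$. Given $\mathbf X$, the responses $y_i\in\mathbb R^d$ are independent with
$$
y_i\sim F(\,\cdot\mid \mathbf x_i^T\beta),\qquad \|\beta\|_2=1. \tag{1}
$$
The *link* $F$ is any fixed Markov kernel, and it absorbs the scale of the signal. Write $S=\mathrm{supp}(\beta)$ and $s=|S|$. Throughout, $n\to\infty$ in the ultra-high dimensional regime
$$
(\log n)^2\le\log p=o(n).
$$
Put $\nu=n/\log p$, and let $\omega$ be the largest power of two not exceeding $\log\log\nu$. Set
$$
R=\omega,\qquad B=\omega^2,\qquad \rho=\omega/\nu,\qquad m=\lfloor n/(B+R+2)\rfloor .
$$

**The design.** Give the covariates independent labels $c_j$, equal to $0$ with probability $\rho$ and otherwise uniform on $\{1,\dots,B\}$. Covariates with label $0$ are called *pilots*. Divide the rows into blocks of size $m$. In block $r$, let $x_{ij}=w_{rj}^{1/2}g_{ij}$, where the $g_{ij}$ are independent $N(0,1)$ and the weights are as follows.

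| Row block | $w_{rj}$ if $c_j=0$ | $w_{rj}$ if $c_j\ge1$ |
|---|---|---|
| screening | $1/\rho$ | $0$ |
| calibration | $1/(2\rho)$ | $1/\{2(1-\rho)\}$ |
| coupled, $r=1,\dots,B+R-1$ | $(1-\lvert W_r\rvert/R)/\rho$ | $\bar w\,1\{c_j\in W_r\}$ |
| refitting | $1$ | $1$ |

Here $W_r=\{r-R+1,\dots,r\}\cap\{1,\dots,B\}$ and $\bar w=B/\{R(1-\rho)\}$. Leftover rows have weight one and are not used. Every row has mean zero and identity covariance.

**The selector.** Let $\mathcal G=\{l/\omega: l\in\mathbb Z,\ |l|\le\omega^2\}$. Let $\mathcal H$ consist of the functions $\cos(t^Ty+\tau\eta)$ and $\sin(t^Ty+\tau\eta)$ of $(y,\eta)$, with $(t,\tau)\in\mathcal G^{d+1}$. In Steps 1, 2 and 4, sums over $i$ run over the row block of the same name.

1. *Screening.* Let $A_0$ be the set of pilots $j$ with
$$
\max_{(t,\tau)\in\mathcal G^{d+1}}\Big|m^{-1}\sum_i\big(e^{\mathrm i\tau g_{ij}}-e^{-\tau^2/2}\big)e^{\mathrm it^Ty_i}\Big|>\nu^{-1/4}.
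$$
Declare failure if $|A_0|>\omega^2$.

2. *Calibration.* For each $\theta\in(\nu^{-1/2}\mathcal G)^{A_0}$, $\phi\in\mathcal H$ and $\gamma\in\mathcal G$, form a vector $b\in\mathbb R^p$. It equals $\theta$ on $A_0$, vanishes on the other pilots, and has
$$
b_j=\gamma\, m^{-1}\sum_i g_{ij}\,\phi\big(y_i,\mathbf x_{i,A_0}^T\theta\big)\qquad(c_j\ge1).
$$
Let $\mathcal L$ be the list of these vectors.

3. *Selection.* Given an active set $A$, a vector $b\in\mathcal L$ and thresholds $\lambda\in(\nu^{-1/2}\mathcal G)^B$, put $\lambda_0=0$ and
$$
\eta_i=\sum_{j\in A}x_{ij}b_j1\{|b_j|\ge\lambda_{c_j}\}.
$$
In coupled block $r$, let $\mathbf g_{rj}=(g_{ij})_i$, and let $P_r$ be the projection onto the span of the vectors $\{\phi(y_i,\eta_i)\}_i$, $\phi\in\mathcal H$. The constraint on a covariate with $c_j\ge1$ is
$$
T_j=\sum_{r=c_j}^{c_j+R-1}\|P_r\mathbf g_{rj}\|_2^2\le2(1+\omega^{-1})\log p. \tag{2}
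$$
Start from $A=A_0$. In each of $2\omega^4$ rounds, add every covariate that violates (2) for some $(b,\lambda)$. Call the final set $\widehat S$.

4. *Refitting.* Split $\widehat S$ by a fixed rule into parts $S_1,S_2,S_3$ whose sizes differ by at most one. For $e=1,2$, let $\mathbf h_e$ be the longest of the vectors
$$
m^{-1}\sum_i\mathbf x_{i,\widehat S\setminus S_e}\,\phi\big(y_i,\mathbf x_{i,S_e}^Tb_{S_e}\big),\qquad b\in\mathcal L,\ \phi\in\mathcal H .
$$
Rescale $\mathbf h_1$ and $\mathbf h_2$ so that their restrictions to $S_3$ have unit length and nonnegative inner product. Take $\mathbf h_1$ on $S_2\cup S_3$, $\mathbf h_2$ on $S_1$, and zero elsewhere. Normalize this vector to obtain $\widehat\beta$.

Constraint (2) is a Dantzig constraint. It bounds the correlation of a covariate with the transformations of the response and the fitted predictor, in the spirit of Li (1991). The active set and the thresholded parameter space follow Kong et al. (2016), but no $L_1$ objective is needed. The pilots occupy the part of each window that lies outside $\{1,\dots,B\}$. Once they are found, covariates with label $1$ are seen against an almost known background. Finding those helps with label $2$, and so on.

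The number of pairs $(b,\lambda)$ is $\exp\{O(\omega^2\log\omega)\}=\nu^{o(1)}$. The procedure therefore takes $n^{1+o(1)}p$ operations.

## 3 Main results

### 3.1 Sampling properties under an unknown link

**Condition 1.** For some constant $\kappa\ge1$, we have $\kappa^{-1}(\log p)/n\le\beta_j^2\le\kappa(\log p)/n$ for all $j\in S$.

The signal strength is thus of order $\{(\log p)/n\}^{1/2}$, below the order $(\log p)/(n\log n)^{1/2}$ required by Kong et al. (2016). Condition 1 gives $\nu/\kappa\le s\le\kappa\nu$. This is the critical regime, in which the classical rate $\{s(\log p)/n\}^{1/2}$ does not even tend to zero.

For $v\in[0,1]$, let $\eta\sim N(0,1-v)$ and $z\sim N(0,v)$ be independent, and let $Y\sim F(\cdot\mid\eta+z)$. Denote the conditional mutual information by $I(v)=I(z;Y\mid\eta)\in[0,\infty]$. With $v_k$ the sum of the $k$ smallest nonzero $\beta_j^2$, define
$$
n^*=\max_{1\le k\le s}\frac{k\log p}{I(v_k)} . \tag{3}
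$$

**Theorem 1.** *Let $F$ be any link. Assume that Condition 1 holds and that $n\ge(1+\epsilon)n^*$ for some constant $\epsilon>0$. Then the design and selector of Section 2 satisfy*
$$
\mathrm{pr}(\widehat S=S)\to1,\qquad \min_{\pm}\|\widehat\beta\pm\beta\|_2=O_P\{(s/n)^{1/2}\log\log n\}.
$$

Neither the design nor the selector uses $F$, $s$, $\kappa$ or $\epsilon$. The global sign of $\beta$ is not identifiable when $F$ is unknown. If the link is known, any estimator refitted on $\widehat S$ equals its oracle version with probability tending to one.

### 3.2 Sharpness for Gaussian covariates

The next result is a version of the standard converse (Scarlett and Cevher, 2017), stated so as to include the estimation loss.

**Theorem 2.** *Assume that Condition 1 holds and that $nI(v_k)\le(1-\epsilon)k\log p$ for some $k=k_n$ and a constant $\epsilon\in(0,1)$. Let each row of $\mathbf X$ be $N(0,I_p)$, with any dependence between rows. For every estimator, even one that knows $F$, there is a permutation of the coordinates of $\beta$ under which*
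$$
\mathrm{pr}\Big\{\min_\pm\|\widehat\beta\pm\beta\|_2^2\ge\frac{\epsilon k\log p}{4\kappa n}\Big\}\ge\epsilon/2-o(1).
$$
*The same lower bound holds for $\mathrm{pr}(\widehat S\ne S)$ for every selector.*

Such a $k$ exists whenever $n\le(1-\epsilon)n^*$. Hence the coupled selector asymptotically needs no more observations than exhaustive search with a known link needs on a Gaussian design. When $k$ is of order $s$, the factor $\log p$ returns to the convergence rate just below the threshold.

### 3.3 The optimal sample size over all designs

For a given link, covariates that are not Gaussian may be more informative. Call a nonadaptive, possibly random, design *admissible* if $E\|\mathbf X\|_F^2\le np$. This includes every design whose columns have norm $n^{1/2}$, as well as the design of Section 2.

For a law $\mu$ on $\mathbb R$, let $I_\mu=I(Z;Y)$ with $Z\sim\mu$ and $Y\sim F(\cdot\mid Z)$. Define
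$$
C(F)=\sup\Big\{\sum_e q_eI_{\mu_e}:\ \sum_eq_e\mathrm{var}(\mu_e)\le1\Big\}, \tag{4}
$$
where $(q_e)$ ranges over finite probability vectors and each $\mu_e$ is **symmetric and infinitely divisible**. Let $\mathcal B_s$ be the set of vectors with $s$ entries equal to $\pm s^{-1/2}$ and all others zero.

**Theorem 3.** *Assume that the response takes finitely many values, that each $F(y\mid\cdot)$ is continuous, that $C(F)>0$, and that $s\asymp\nu$. Fix $\epsilon\in(0,1)$.*

*(a) If $n\le(1-\epsilon)s(\log p)/C(F)$, then every admissible design and selector has $\mathrm{pr}(\widehat S\ne S)\ge\epsilon/2-o(1)$ for some $\beta\in\mathcal B_s$. The estimation bound of Theorem 2 holds in the same sense, with $k=s$.*

*(b) If $n\ge(1+\epsilon)s(\log p)/C(F)$, then some admissible design and selector, depending on $F$ and $s$, have $\mathrm{pr}(\widehat S=S)\to1$ uniformly over $\mathcal B_s$. The selector uses $p^{1+o(1)}$ arithmetic operations and evaluations of known one-dimensional convolutions of $F$.*

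Formula (4) is a many-covariate counterpart of the screening capacity of Malyutov (1978). Infinite divisibility enters because a nonadaptive design cannot aim at the unknown support, so that each linear predictor is a sum of many nearly independent terms.

**Corollary 1.** *For the logistic link $F(1\mid z)=(1+e^{-\gamma z})^{-1}$ with any $\gamma>0$, we have $C(F)=I(1)$. Hence, over $\mathcal B_s$, the link-free procedure of Section 2 attains the smallest sample size among all admissible designs and all selectors. Moreover, $C(F)$ is strictly below the Shannon capacity of $F$ under a unit variance constraint.*

## 4 Examples

Lemma 2 below shows that $I(v)$ is concave. For $\beta\in\mathcal B_s$, formula (3) therefore reduces to $n^*=s(\log p)/I(1)$.

*Linear and one-bit responses.* With Gaussian noise of variance $\sigma^2$, we have $n^*=2s(\log p)/\log(1+\sigma^{-2})$. For $y_i=\mathrm{sgn}(\mathbf x_i^T\beta)$, we have $n^*=s\log_2p$, so the selector extracts a full bit from each binary response.

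*Survival analysis.* Take $d=2$, and let $y_i$ consist of the observed time and the censoring indicator. Theorem 1 covers the Cox and accelerated failure time models with unknown baseline and unknown independent censoring. The selector need not know which model holds.

*Symmetric links.* For phase retrieval, $y_i=(\mathbf x_i^T\beta)^2+\varepsilon_i$, the known efficient methods on Gaussian designs need about $s^2$ observations. Theorem 1 needs $(1+\epsilon)s(\log p)/I(1)$.

*A link that favors sparse rows.* Let $F(1\mid z)$ be continuous, equal to zero for $|z|\le K$, and equal to one for $|z|\ge K+1$. Gaussian laws contribute only $O(K^{-2})$ to (4). The compound Poisson law with jumps $\pm(K+1)$ and unit variance gives $\{2+o(1)\}K^{-2}\log K$ as $K\to\infty$. Thus the laws with jumps cannot be dropped from (4).

## 5 Discussion

When the design can be chosen, enhanced consistency is available for every link at the Gaussian information limit. To first order, neither computation nor ignorance of the link costs any observations.

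The results are asymptotic, and $\omega$ was chosen for the proofs rather than for practice. The guarantee holds with high probability for each coefficient vector, not simultaneously for all of them. The pilot columns have large norms, so the design is normalized on average rather than column by column. Nothing here contradicts the conjectured barriers for independent Gaussian designs. Extensions to sparsity polynomial in $p$, and of Theorem 3 to unequal magnitudes, remain open.

## Appendix: Proofs of main results

We write $\xi$ for a standard normal variable and $\mathrm{He}_k$ for the $k$th Hermite polynomial. Let $\mathcal T$ be the class of real trigonometric polynomials in $(y,\eta)$ with arbitrary frequencies.

Suppose that $(Z,\eta)$ is centered Gaussian with covariance $\Sigma$, where $\Sigma_{11}>0$. Suppose also that $Y\sim F(\cdot\mid Z)$ depends on all Gaussian variables only through $Z$. For $\phi\in\mathcal T$, define
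$$
\alpha(\phi,\Sigma)=\Sigma_{11}^{-1}E\{Z\phi(Y,\eta)-\Sigma_{12}\,\partial_\eta\phi(Y,\eta)\},\qquad D(\phi,\Sigma)=2\alpha(\phi,\Sigma)-E\phi(Y,\eta)^2 .
$$
Let $\Sigma_v$ be the covariance of $(\eta+z,\eta)$ in Section 3.1, and put $J(v)=\sup_{\phi\in\mathcal T}D(\phi,\Sigma_v)$. By dominated convergence, dyadic rational frequencies give the same supremum.

**Lemma 1.** *The functions $\alpha(\phi,\cdot)$ and $D(\phi,\cdot)$ are continuous. If $g$ is centered, jointly Gaussian with $(Z,\eta)$ and uncorrelated with $\eta$, then*
$$
E\{g\,\phi(Y,\eta)\}=\mathrm{cov}(g,Z)\,\alpha(\phi,\Sigma). \tag{5}
$$

*Proof.* Write $\eta=\Sigma_{12}Z/\Sigma_{11}+\eta'$ and $g=uZ/\Sigma_{11}+g'$, where $u=\mathrm{cov}(g,Z)$. The pair $(g',\eta')$ is independent of $(Z,Y)$, and $\mathrm{cov}(g',\eta')=-u\Sigma_{12}/\Sigma_{11}$. Gaussian integration by parts in this pair gives (5). For continuity, write $\eta'$ as a multiple of $\xi$, integrate against the density of $Z$, and apply dominated convergence. No regularity of $F$ is used. $\square$

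**Lemma 2.** *The function $J$ is nonincreasing on $[0,1]$ and finite on $(0,1]$, and $2I(v)=\int_0^vJ(u)\,du$. If $I(1)>0$, then $J(v)>0$ for all $v<1$.*

The identity is a form of the relation of Guo et al. (2005).

*Proof.* Let $W$ be a Brownian motion, and realize $Z=W_1$ and $\eta=W_{1-v}$. For $v<v'$ we have
$$
W_{1-v'}=\frac{1-v'}{1-v}W_{1-v}+\xi',
$$
with $\xi'$ independent of $(W_{1-v},Z,Y)$. Averaging $\phi(y,W_{1-v'})$ over $\xi'$ gives a function $\bar\phi(y,W_{1-v})$ with $\bar\phi\in\mathcal T$. It satisfies $\alpha(\bar\phi,\Sigma_v)=\alpha(\phi,\Sigma_{v'})$ and $E\bar\phi^2\le E\phi^2$. Hence $J(v)\ge J(v')$.

For $v>0$, (5) gives $\alpha(\phi,\Sigma_v)=E(z\phi)/v$. Since $\mathcal T$ is dense in $L_2$ of any probability measure,
$$
J(v)=v^{-2}E\{E(z\mid Y,\eta)^2\}\le1/v. \tag{6}
$$

Suppose first that $Y$ is finite-valued, and put $F_u(y\mid x)=EF(y\mid x+u^{1/2}\xi)$. Apply Itô's formula to $M_t\log M_t$ for the bounded martingale $M_t=F_{1-t}(y\mid W_t)$. After localizing and summing over $y$, we obtain
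$$
I(v)=\frac12\int_0^vE\sum_y\frac{\{\partial_xF_u(y\mid W_{1-u})\}^2}{F_u(y\mid W_{1-u})}\,du .
$$
The integrand is $J(u)$, by (6) and the formula $\partial_xF_u/F_u=E(z\mid Y=y,\eta=x)/u$. For general $Y$, use increasing finite partitions that generate the Borel sets. Both the mutual information and (6) increase to their values for $Y$, so the identity persists.

If $I(1)>0$, then $Y$ is not independent of $Z$. There is therefore a dyadic $t$ for which $f(x)=\int e^{\mathrm it^Ty}F(dy\mid x)$ is not almost everywhere constant. Hence
$$
E\{f(\xi)\mathrm{He}_k(\xi)\}\ne0\quad\text{for some }k\ge1. \tag{7}
$$
For $0<v<1$, let $\xi_1$ and $\xi_2$ be $\eta$ and $z$ standardized. Then
$$
E\{\mathrm{He}_{k-1}(\xi_1)\xi_2\mid Z\}=(1-v)^{(k-1)/2}v^{1/2}\mathrm{He}_k(Z).
$$
So $z$ is correlated with $e^{\mathrm it^TY}\mathrm{He}_{k-1}(\xi_1)$, and (6) is positive. $\square$

**Lemma 3.** *For any $K,\delta>0$, there are a continuous nonincreasing function $\tilde J\ge0$ on $[0,1]$ and a finite set $\mathcal F\subset\mathcal T$ with dyadic frequencies such that, for all $v\in[0,1]$,*
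$$
\max_{\phi\in\mathcal F}D(\phi,\Sigma_v)\ge\tilde J(v)-\delta,\qquad\int_0^v\tilde J(u)\,du\ge\min\{2I(v),Kv\}-\delta v .
$$

*Proof.* Extend $J$ by zero beyond $1$, and let $J_N(v)=\int_0^1\min\{J(v+t/N),N\}\,dt$. These functions are continuous, nonincreasing, at most $J$, and increasing in $N$. The averages $v^{-1}\int_0^vJ_N$ increase to $2I(v)/v$, interpreted as $J(0+)$ at $v=0$. After truncation at $K$ this limit is continuous on $[0,1]$, so the truncated averages converge uniformly by Dini's theorem. Take $\tilde J=J_N$ with $N$ large.

Each $v$ admits a $\phi$ with dyadic frequencies and $D(\phi,\Sigma_v)>\tilde J(v)-\delta$. By Lemma 1 this inequality holds in a neighborhood of $v$. Compactness gives $\mathcal F$. $\square$

### Proof of Theorem 1

We may assume $\epsilon\le1$. Since $n^*<\infty$, we have $I(1)>0$. Fix $\tilde J$ and $\mathcal F$ from Lemma 3 with $K=4\kappa$ and $\delta=\epsilon/(2\kappa)$. For large $n$, the span of $\mathcal H$ contains $\mathcal F$. All $o(1)$ terms below are uniform in their indices, on events of probability tending to one. We repeatedly use
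$$
\{(\log n)/m\}^{1/2}=o(\nu^{-1/2}), \tag{8}
$$
which follows from $\log p\ge(\log n)^2$.

**(1) Screening.** Let $S_0=\{j\in S:c_j=0\}$. Since $E|S_0|\le\kappa\omega$, we have $|S_0|\le\omega^2$ with probability tending to one. The quantity $\sigma^2=\rho^{-1}\sum_{j\in S_0}\beta_j^2$ has mean one and variance at most $\kappa/\omega$. Thus $\sigma^2=1+o(1)$.

Condition on the set of pilots. By Hoeffding's inequality, each average in Step 1 is within $\nu^{-1/4}$ of its mean, except with probability $4\exp(-m\nu^{-1/2}/16)$. Since $m\nu^{-1/2}/\log p\to\infty$, this holds for all the averages at once. For $j\notin S$, the means are zero.

Let $j\in S_0$, and take $t$, $f$ and $k$ from (7). The predictor in the screening block has variance $\sigma^2$. Its correlation with $g_{ij}$ is $\zeta=\beta_j/(\rho^{1/2}\sigma)$, and $|\zeta|\asymp\omega^{-1/2}$. The mean at $(t,\tau)$ equals
$$
e^{-\tau^2/2}\{\Phi(\tau\zeta)-\Phi(0)\},\qquad\text{where }\ \Phi(x)=E\{f(\sigma\xi)e^{\mathrm ix\xi+x^2/2}\}.
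$$
The derivative $\Phi^{(k)}(0)=\mathrm i^kE\{f(\sigma\xi)\mathrm{He}_k(\xi)\}$ is continuous in $\sigma$, by a change of variable, and is therefore bounded away from zero. Since $|f|\le1$, the derivative $\Phi^{(k+1)}$ is uniformly bounded on $[-1,1]$. The $k$th finite difference thus satisfies
$$
\sum_{\tau=1}^k(-1)^{k-\tau}\binom k\tau\{\Phi(\tau\zeta)-\Phi(0)\}=\zeta^k\{\Phi^{(k)}(0)+o(1)\}.
$$
So for some $\tau\in\{1,\dots,k\}$, the mean has modulus at least a constant times $\omega^{-k/2}$. This exceeds $2\nu^{-1/4}$ for large $n$. Hence $A_0=S_0$ with probability tending to one.

**(2) Calibration.** Let $\theta$ be a grid point nearest to $\beta_{S_0}$, so that $\theta_j/\beta_j=1+o(1)$. In the calibration block, $(\mathbf x_i^T\beta,\mathbf x_{i,S_0}^T\theta)$ has covariance $\Sigma_{1/2}+o(1)$. Since $J(1/2)>0$ and $\alpha$ is linear in $\phi$, some fixed sine or cosine $\phi$ with dyadic frequency has $\alpha_0=\alpha(\phi,\Sigma_{1/2})\ne0$. Let $\gamma\in\mathcal G$ be nearest to $2^{1/2}/\alpha_0$.

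From now on, $b$ denotes the member of $\mathcal L$ given by $(\theta,\phi,\gamma)$. For $j\in S\setminus S_0$, (5) gives $Eb_j=\{1+o(1)\}\beta_j$. The summands defining $b_j$ are independent and uniformly sub-Gaussian. A union bound over $S$, together with (8), yields
$$
\max_{j\in S}|b_j/\beta_j-1|=o(1). \tag{9}
$$

**(3) No false selections.** Consider the restricted run of Step 3 that starts from $S_0$ and lets only members of $S$ enter. Its projections are independent of the vectors $\mathbf g_{rj}$ with $j\notin S$. Given the projections and labels, each such $T_j$ is chi-squared with at most $R|\mathcal H|=\omega^{O(1)}$ degrees of freedom. Chernoff's bound with exponent $\{1-1/(3\omega)\}/2$ shows that (2) fails with probability at most
$$
(3\omega)^{R|\mathcal H|/2}p^{-1-1/(3\omega)}=\nu^{o(1)}p^{-1-1/(3\omega)} .
$$
There are $p\nu^{o(1)}$ such statistics over all rounds, candidates and thresholds. With probability tending to one, none violates (2). The actual run then equals the restricted run, and $A\subset S$ throughout.

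**(4) A high probability event.** For $j\in S\setminus S_0$, define its level $l_j=\lfloor\omega\nu^{1/2}|b_j|\rfloor$, which is below $\omega^2$ for large $n$. Let $Q_l=\sum_{j:l_j=l}\beta_j^2$.

Given the pilots and the screening and calibration blocks, the levels are fixed, while the other labels are independent and uniform. The sum of $\beta_j^2$ over $\{j:l_j=l,\ c_j=c\}$ has mean $Q_l/B$ and variance at most $\kappa/\nu$. By Chebyshev's inequality, with probability tending to one,
$$
\max_{l,c}\Big|\sum_{j:\,l_j=l,\,c_j=c}\beta_j^2-Q_l/B\Big|\le\nu^{-1/4}. \tag{10}
$$
Combined with $\sigma^2=1+o(1)$, this gives $\sum_jw_{rj}\beta_j^2=1+o(1)$ in every coupled block.

Now condition on all labels as well. For each threshold vector $\lambda$, define
$$
U_\lambda=\{j\in S:|b_j|<\lambda_{c_j}\},\qquad\eta_i^\lambda=\sum_{j\in S\setminus U_\lambda}x_{ij}b_j,\qquad v_r^\lambda=1\wedge\sum_{j\in U_\lambda}w_{rj}\beta_j^2 .
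$$
By (9), the pair $(\mathbf x_i^T\beta,\eta_i^\lambda)$ has covariance $\Sigma_{v_r^\lambda}+o(1)$ in block $r$. Let $j\in U_\lambda$ with $c_j\in W_r$, and put $u_j=\bar w^{1/2}\beta_j$, so that $|u_j|\ge(\kappa\nu)^{-1/2}$. By (5), (8) and sub-Gaussian concentration,
$$
m^{-1}\sum_{i\text{ in block }r}\big\{2u_j^{-1}g_{ij}\phi(y_i,\eta_i^\lambda)-\phi(y_i,\eta_i^\lambda)^2\big\}=D(\phi,\Sigma_{v_r^\lambda})+o(1).
$$
This holds simultaneously for all $\lambda$, $r$, $j$ and $\phi\in\mathcal F$, since there are at most $n^2$ combinations.

For $\mathbf a$ in the range of $P_r$, we have $\|P_r\mathbf g\|_2^2\ge2\mathbf a^T\mathbf g-\|\mathbf a\|_2^2$. Take $\mathbf a=\{u_j\phi(y_i,\eta_i^\lambda)\}_i$ with the best $\phi\in\mathcal F$, and note that $Rmu_j^2=\{1+o(1)\}n\beta_j^2$. The statistic computed from $\eta^\lambda$ therefore satisfies
$$
\frac{T_j}{\log p}\ge\nu\beta_j^2\Big\{R^{-1}\sum_{r=c_j}^{c_j+R-1}\tilde J(v_r^\lambda)-\delta\Big\}-o(1)\qquad(j\in U_\lambda). \tag{11}
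$$
This event does not involve the active set, so the next part is deterministic.

**(5) Progress in every round.** Suppose that $S_0\subset A\subsetneq S$. For $0\le l\le\omega^2$, define the front
$$
a_l=\min\{c_j:j\in S\setminus A,\ l_j\ge l\},
$$
with $a_l=B+1$ if the set is empty. The fronts are nondecreasing in $l$. Let $l^*$ be the largest $l$ with $a_l\le B$, and choose
$$
\lambda_c=\omega^{-1}\nu^{-1/2}\min\{l:a_l>c\}\qquad(1\le c\le B).
$$
Then $U_\lambda=\{j\in S\setminus S_0:c_j\ge a_{l_j}\}$, which contains $S\setminus A$. Hence the predictor computed in Step 3 from $(A,b,\lambda)$ is exactly $\eta^\lambda$. By (10),
$$
v_r^\lambda\le V_r+o(1),\qquad\text{where }\ V_r=\sum_{l\le l^*}Q_l\min\{1,(r-a_l+1)_+/R\}.
$$

Let $M=\{j\in S\setminus S_0:l_j\le l^*\}$, $k=|M|$ and $Q=\sum_{j\in M}\beta_j^2$. The sequence $V_r$ rises from $V_0=0$ to $V_{B+R-1}=Q$, with increments
$$
V_r-V_{r-1}=R^{-1}\sum_{l\le l^*}Q_l\,1\{a_l\le r\le a_l+R-1\}\le R^{-1}.
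$$
Put $h(c)=R^{-1}\sum_{r=c}^{c+R-1}\tilde J(V_r)$. Exchanging the order of summation and using the uniform continuity of $\tilde J$, we get
$$
\sum_{j\in M}\beta_j^2\,h(a_{l_j})=\sum_r(V_r-V_{r-1})\tilde J(V_r)\ge\int_0^Q\tilde J(u)\,du-o(Q). \tag{12}
$$
This is a discrete form of the potential argument for coupled systems (Yedla et al., 2014).

We have $k/\kappa\le\nu Q\le\kappa k$ and $\nu I(Q)\ge\nu I(v_k)\ge(1+\epsilon)k$. By Lemma 3, $\nu$ times the right side of (12) is at least $\{2+2\epsilon-\kappa\delta-o(1)\}k$. So some $j_0\in M$, of level $l$ say, satisfies
$$
\nu\beta_{j_0}^2h(a_l)\ge2+2\epsilon-\kappa\delta-o(1).
$$

Consider any $j\in S\setminus A$ with $c_j=a_l$ and $l_j\ge l$. By (9), $\nu\beta_j^2\ge\nu\beta_{j_0}^2-o(1)$. Since $\tilde J$ is continuous and nonincreasing, (11) gives
$$
T_j/\log p\ge2+2\epsilon-2\kappa\delta-o(1)=2+\epsilon-o(1).
$$
All these covariates violate (2) and enter the active set, so $a_l$ increases. No front ever decreases, and $\sum_la_l$ can increase at most $B(\omega^2+1)\le2\omega^4$ times. Therefore $\widehat S=S$.

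**(6) Estimation loss.** Analyze Step 4 with $S$ in place of $\widehat S$. The list $\mathcal L$ is independent of the refitting block. By (5), each vector considered in Step 4 has mean proportional to $\beta_{S\setminus S_e}$. The usual net bound for sub-Gaussian vectors shows that all $\nu^{o(1)}$ of them lie within $O\{(s/m)^{1/2}\}$ of their means, with probability tending to one.

Each $\|\beta_{S_e}\|_2^2$ is at least $1/(4\kappa^2)$ for large $n$. Hence $v=1-\|\beta_{S_e}\|_2^2$ stays in a compact subset of $(0,1)$. On that set, Lemmas 1 and 2 provide finitely many sines and cosines with dyadic frequencies for which $\max_\phi|\alpha(\phi,\Sigma_v)|$ is bounded away from zero. Using the candidate in (9), we conclude that $\|\mathbf h_e\|_2$ is bounded away from zero.

Thus $\mathbf h_e=\alpha_e\beta_{S\setminus S_e}+O\{(s/m)^{1/2}\}$ in Euclidean norm, with $|\alpha_e|$ bounded away from zero. Since $\|\beta_{S_3}\|_2$ is also bounded away from zero, the alignment and normalization preserve the order of this error. Finally, $(s/m)^{1/2}=O\{\omega(s/n)^{1/2}\}$, which completes the proof. $\square$

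### Proof of Theorem 2

Permute the coordinates uniformly at random. Let $U$ be the positions of the $k$ smallest nonzero coefficients, and reveal the remaining part $\beta'$ of $\beta$. Let $F_v(\cdot\mid x)=EF(\cdot\mid x+v^{1/2}\xi)$. Comparing with the product of the laws $F_{v_k}(\cdot\mid\mathbf x_i^T\beta')$ gives
$$
I(\beta;\mathbf y\mid\mathbf X,\beta')\le\sum_iE\,\mathrm{KL}\{F(\cdot\mid\mathbf x_i^T\beta)\,\|\,F_{v_k}(\cdot\mid\mathbf x_i^T\beta')\}=nI(v_k).
$$

Let $\widehat U$ be any estimated set of size $k$, and let $\mathcal E=\{|U\cap\widehat U|\ge(1-\epsilon/2)k\}$. If $\widehat U$ were independent of $U$ given $\beta'$, then $\mathcal E$ would have probability at most $p_0=2^k\{k/(p-s)\}^{(1-\epsilon/2)k}$. The data processing inequality therefore gives
$$
\mathrm{pr}(\mathcal E)\le\frac{I(\beta;\mathbf y\mid\mathbf X,\beta')+\log2}{\log(1/p_0)}\le\frac{1-\epsilon}{1-\epsilon/2}+o(1)\le1-\epsilon/2+o(1). \tag{13}
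$$
This proves the claim for selectors.

For an estimator, let $\widehat U$ consist of the $k$ unrevealed coordinates with the largest $|\widehat\beta_j|$. Pair each index of $U\setminus\widehat U$ with one of $\widehat U\setminus U$. Each pair contributes at least $1/(2\kappa\nu)$ to $\|\widehat\beta\pm\beta\|_2^2$. Outside $\mathcal E$, the loss is thus at least $\epsilon k/(4\kappa\nu)$. $\square$

### Proof of Theorem 3

**(1) Lower bound.** Let $c(v)$ be the supremum in (4) with variance bound $v$. It is concave, nondecreasing and continuous on $(0,\infty)$, and $c(0)=0$.

Draw $\beta$ uniformly from $\mathcal B_s$. For a fixed row $\mathbf x$, let $\mu_{\mathbf x}$ be the law of $\mathbf x^T\beta$ and let $v(\mathbf x)=\|\mathbf x\|_2^2/p$. Sampling the positions with replacement changes $\mu_{\mathbf x}$ by at most $s^2/p=o(1)$ in total variation. It produces a sum of $s$ independent and identically distributed symmetric variables, with total variance $v(\mathbf x)$.

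We claim that, for each fixed $K$,
$$
I_{\mu_{\mathbf x}}\le c\{v(\mathbf x)\}+o(1)\quad\text{uniformly over }v(\mathbf x)\le K. \tag{14}
$$
Indeed, any sequence of such rows has a subsequence along which $v(\mathbf x)\to v$ and $\mu_{\mathbf x}$ converges weakly to some $\mu$. The law $\mu$ is symmetric with variance at most $v$. As a limit of sums of $s\to\infty$ independent and identically distributed terms, it is infinitely divisible (Feller, 1971, Chapter XVII). The map $\mu\mapsto I_\mu$ is weakly continuous, because $F$ is continuous and $Y$ is finite-valued. So $I_{\mu_{\mathbf x}}\to I_\mu\le c(v)\le\liminf c\{v(\mathbf x)\}$, which proves (14).

For an admissible design, the expected fraction of rows with $v(\mathbf x)>K$ is at most $1/K$, and each row carries bounded information. By (14) and Jensen's inequality,
$$
I(\beta;\mathbf y\mid\mathbf X)\le\sum_iEI_{\mu_{\mathbf x_i}}\le n\{C(F)+O(1/K)+o(1)\}.
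$$
Let $K\to\infty$ and repeat the argument from (13) onward, with $k=s$. This proves (a).

**(2) Design and selector.** Choose $(q_e,\mu_e)$ nearly attaining (4). In the coupled blocks, the selector replaces each response by a uniformly random value with a small fixed probability. This changes each $I_{\mu_e}$ arbitrarily little. We may therefore assume that $F$ is bounded away from zero in those blocks, and that
$$
(n/s)\sum_eq_eI_{\mu_e}\ge(1+\epsilon/2)\log p . \tag{15}
$$

Let $L_e$ be the Lévy process with $L_e(1)\sim\mu_e$. Keep the design of Section 2, except in the coupled blocks. Each of these now has $\lfloor q_em\rfloor$ rows of type $e$, and any remaining rows are zero. In a row of type $e$, the entries are independent given the labels, with $x_{ij}$ distributed as $s^{1/2}L_e(w_{rj}/s)$. This design is admissible. By symmetry, the predictor in such a row is distributed as $L_e(t_r)$, where $t_r=\sum_{j\in S}w_{rj}/s$.

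Run Steps 1 and 2. Then make one run for each $b\in\mathcal L$ and each guess $(s_1,\dots,s_B)\in\{1,\dots,s\}^B$ of the numbers of true covariates with each label. A run starts from $A=A_0$ and treats the labels $c=1,\dots,B$ in order. Put
$$
\tilde b_j=s^{-1/2}\mathrm{sgn}(b_j),\qquad h=\bar w/s,\qquad v_{rc}=h(s_c+\dots+s_{r\wedge B}),
$$
with $\mathrm{sgn}(0)=1$. Let $\eta_i=\sum_{j\in A}x_{ij}\tilde b_j$ and $F^e_v(y\mid x)=EF\{y\mid x+L_e(v)\}$. For a covariate with $c_j=c$ and a row $i$ of type $e$ in block $r\in\{c,\dots,c+R-1\}$, define
$$
\ell_{ij}=\frac{F^e_{v_{rc}-h}(y_i\mid\eta_i+x_{ij}\tilde b_j)}{F^e_{v_{rc}}(y_i\mid\eta_i)} .
$$
Add simultaneously all $j$ with $\sum_i\log\ell_{ij}>(1+\omega^{-1})\log p$. Let $\widehat S$ be the union of the final sets of all runs. There are $\exp\{O(\omega^2\log n)\}=p^{o(1/\omega)}$ runs, which gives the stated cost.

**(3) No false selections.** Restrict each run to $S$, as in the proof of Theorem 1. For $j\notin S$, averaging over $x_{ij}$ gives $E\ell_{ij}=1$, conditionally on everything outside the coupled entries of column $j$. Markov's inequality for $\prod_i\ell_{ij}$ bounds the selection probability by $p^{-1-1/\omega}$. A union bound over covariates and runs gives $\widehat S\subset S$ with probability tending to one.

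**(4) Selection of true covariates.** By (9), some candidate has all its signs correct on $S$. Consider the run with this candidate and the true counts, which are positive with probability tending to one. Condition on the labels and the screening and calibration blocks. As in (10), we have $t_r=1+o(1)$ and $v_{rc}\le(r-c+1)/R+o(1)$. By induction on $c$, it suffices to study the statistics computed from $A=\{j\in S:c_j<c\}$.

Fix a type and drop its index. Let $H_t(u)$ be the conditional entropy of $Y\sim F\{\cdot\mid L(t)\}$ given $L(u)$, for $0\le u\le t$. It is jointly continuous, since $F$ is continuous and $L$ is continuous in probability. For a true covariate with label $c$,
$$
E\log\ell_{ij}=\Delta_{t_r}(t_r-v_{rc}),\qquad\text{where }\ \Delta_t(u)=H_t(u)-H_t(u+h)\ge0 .
$$
The quantity $\Delta_t(u)$ is the information that $Y$ carries about an increment of length $h$, given $L(u)$. Revealing a further independent increment cannot reduce it, so $\Delta_t$ is nondecreasing in $u$.

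Fix $\delta>0$ and put $u_r=1-(r-c+1)/R$. If $u_r\ge2\delta$, average $\Delta_{t_r}$ over the $\lfloor\delta/h\rfloor$ increments preceding $\min(u_r,t_r-v_{rc})=u_r-o(1)$. This gives
$$
E\log\ell_{ij}\ge(h/\delta)\{H_1(u_r-\delta)-H_1(u_r)-o(1)\}.
$$
Summing over one row from each of the $R$ blocks yields at least
$$
hR\Big\{\delta^{-1}\int_\delta^{2\delta}H_1(u)\,du-\delta^{-1}\int_{1-\delta}^1H_1(u)\,du-o(1)\Big\}.
$$
As $\delta\to0$, the difference of the two averages tends to $H_1(0)-H_1(1)=I_\mu$. Also $hRm=\{1+o(1)\}n/s$. For small fixed $\delta$ and large $n$, (15) therefore gives
$$
\sum_iE\log\ell_{ij}\ge(1+\epsilon/4)\log p .
$$

The $\ell_{ij}$ are independent over $i$. Each is the likelihood ratio of the true law against the law under which $x_{ij}$ is independent of $(y_i,\eta_i)$, and each lies in a fixed compact subset of $(0,\infty)$. On such a set, $\ell\log^2\ell\le C(\ell\log\ell-\ell+1)$ for a constant $C$. Integrating under the second law gives $E\log^2\ell_{ij}\le CE\log\ell_{ij}$. By Bernstein's inequality, $j$ is missed with probability at most $p^{-c_0}$ for a constant $c_0>0$. Since $s=p^{o(1)}$, all true covariates are selected with probability tending to one. All bounds are uniform over $\mathcal B_s$, which proves (b). $\square$

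### Proof of Corollary 1

Let $G(x)=(1+e^{-x})^{-1}$, and let $\psi(x)$ be the entropy of a Bernoulli variable with mean $G(x)$. For symmetric $\mu$, we have $I_\mu=\log2-E\psi(\gamma Z)$. Now $\psi'(x)=-xG'(x)$, and the logistic density $G'$ has characteristic function $\pi t/\sinh(\pi t)$. Integration by parts gives
$$
\widehat\psi(t)=\int\psi(x)\cos(tx)\,dx=-\frac1t\,\frac{d}{dt}\,\frac{\pi t}{\sinh(\pi t)}\ge0 .
$$
By the Lévy–Khintchine formula and the bound $1-\cos x\le x^2/2$, the characteristic function of a symmetric infinitely divisible law satisfies $\widehat\mu(t)\ge\exp\{-\mathrm{var}(\mu)t^2/2\}$. For any mixture allowed in (4), Fourier inversion and Jensen's inequality then give
$$
\sum_eq_eE_{\mu_e}\psi(\gamma Z)\ge\frac1{2\pi}\int\widehat\psi(t)e^{-\gamma^2t^2/2}\,dt=E\psi(\gamma\xi).
$$
Equality holds for the standard normal law, so $C(F)=I(1)$. Theorems 1 and 3(a), with the concavity of $I$, give the optimality claim.

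Finally, $u\mapsto\psi(u^{1/2})$ has derivative $-G'(u^{1/2})/2$ and is strictly convex. Hence $\psi(\gamma)<E\psi(\gamma\xi)$, and the uniform input on $\{-1,1\}$ carries strictly more information than $C(F)$. $\square$

## References

Barbier, J., Dia, M. and Macris, N. (2019). Universal sparse superposition codes with spatial coupling and GAMP decoding. *IEEE Trans. Inform. Theory* **65**.

Candès, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*; arXiv:2606.15219.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M. and Loick, P. (2021). Optimal group testing. *Combin. Probab. Comput.* **30**.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

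Donoho, D. L., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory* **59**.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47**.

Fletcher, A. K., Rangan, S. and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Trans. Signal Process.* **60**.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50**.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory* **57**.

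Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* **60**.

Kong, Y., Zheng, Z. and Lv, J. (2016). The constrained Dantzig selector with enhanced consistency. *J. Mach. Learn. Res.* **17**.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* **2**.

Kudekar, S., Richardson, T. and Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* **57**.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**.

Malyutov, M. B. (1978). The separating property of random matrices. *Math. Notes* **23**.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

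Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* **17**.

Pascual Cobo, P., Hsieh, K. and Venkataramanan, R. (2024). Bayes-optimal estimation in generalized linear models via spatial coupling. *IEEE Trans. Inform. Theory* **70**.

Pedarsani, R., Yin, D., Lee, K. and Ramchandran, K. (2017). PhaseCode: fast and efficient compressive phase retrieval based on sparse-graph codes. *IEEE Trans. Inform. Theory* **63**.

Rush, C., Hsieh, K. and Venkataramanan, R. (2021). Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. *IEEE Trans. Inform. Theory* **67**.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* **63**.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**.

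Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. *IEEE Trans. Inform. Theory* **56**.

Yedla, A., Jian, Y.-Y., Nguyen, P. S. and Pfister, H. D. (2014). A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory* **60**.
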